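\documentclass[aps,11pt,twoside]{revtex4}

\usepackage{amsmath,latexsym,amssymb}
\usepackage{theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\Box$\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cP}{{\cal P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\Hm}{H^{\min}}
\newcommand{\Hpm}{H_p^{\min}}
\newcommand{\rc}{{\rm rc}}

\begin{document}

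\title{{\Large Efficiently implementable counterexamples to additivity\\
with nearly maximal violation for each $\mathbf{p\geq 1}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For each fixed $1\leq p\leq\infty$ and $\epsilon>0$, and all large
$n$, we construct a channel from $\cO(n)$ qubits to $n$ qubits whose
minimum output R\'enyi entropy of order $p$ is at least
$(1-\epsilon)n$, although two copies fed with Bell pairs produce
entropy at most $n+\cO(1)$. A deterministic algorithm writes down a
circuit for the channel in time polynomial in $n$. The channel and
the implied constants depend on $p$ and $\epsilon$. Up to the loss
of $\epsilon n$ and a constant factor in the number of qubits, this
derandomizes the counterexamples of Hayden and Winter and extends
them to the von Neumann entropy. The channel for $p=1$ has Holevo
capacity at most $\epsilon n$ and classical capacity at least
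$n/2-\cO(1)$. In place of the Haar measure we use an explicit list
of $2^\ell$ Pauli operators on $\cO(\ell)$ qubits. For fixed
$\delta>0$ and $a$, it satisfies the norm inequality for free
unitaries to within a factor $2^{\delta\ell}$, for all matrix
coefficients of size at most $2^{a\ell}$.
\end{abstract}

\maketitle

\parskip .75ex

\section{Introduction} \label{sec:intro}

How much does a sender gain by entangling the inputs to different
uses of a quantum channel $\cN$? With product codewords, the best
rate for classical information is the Holevo capacity
\begin{equation}
\chi(\cN)=\max_{\{p_i,\rho_i\}}
 \Big[H\Big(\sum_i p_i\cN(\rho_i)\Big)-\sum_i p_iH(\cN(\rho_i))\Big],
\end{equation}
where $H$ is the von Neumann entropy. With arbitrary codewords it is
$C(\cN)=\sup_k\chi(\cN^{\ox k})/k$~\cite{H98,SW97}. Shor~\cite{Sh04}
showed that additivity of $\chi$ is equivalent to additivity of the
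minimum output entropy. The latter is the case $p=1$ of
\begin{equation}
\Hpm(\cN)=\min_\rho H_p(\cN(\rho)),\qquad
H_p(\sigma)=\frac{1}{1-p}\log\Tr\sigma^p ,
\end{equation}
where $p=1$ and $p=\infty$ are defined by limits. For $p>1$,
additivity of $\Hpm$ is the same as multiplicativity of the maximal
output $p$-norm~\cite{AHW00}.

Hayden and Winter~\cite{HW08} proved that additivity fails for every
$p>1$. Their channels have $n$ output qubits and
$\Hpm(\cN)=n-\cO(1)$, while the product of $\cN$ with its complex
conjugate has an output of entropy $n+\cO(1)$. There is no room for
a much larger violation, because
\begin{equation} \label{eqn:trivial}
\Hpm(\cN_1\ox\cN_2)\geq\Hpm(\cN_1)
\end{equation}
for all channels. Hastings~\cite{Has09} then found a small violation
at $p=1$, and counterexamples are now known at all
orders~\cite{LLNW26}. These constructions are probabilistic, and
Hayden and Winter closed their paper by asking for a derandomization.

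Explicit counterexamples have been found in stages: by Werner and
Holevo for $p>4.79$~\cite{WH02}, by Grudka, Horodecki and Pankowski
for $p>2$~\cite{GHP10}, and by Derksen and Lovitz for all
$p>1$~\cite{DL25}. The violations established in those papers are
bounded by a constant. At $p=1$ there are now deterministic
algorithms~\cite{LW26,ZZCW26}, a closed-form example of Shou and
Gorshkov~\cite{SG26}, and an example on five qubits~\cite{Five26}.
Shou and Gorshkov also obtain arbitrarily large gaps, using a number
of input qubits exponential in the gap. With random unitaries,
Wang~\cite{Wang26} obtains a gap at $p=1$ equal to a small multiple
of the number of output qubits, using quadratically many input
qubits. He leaves open both an efficient construction and the linear
input cost considered by Hayden and Penington~\cite{HP20}. Taking
powers of one small example does not help, since
$2\Hpm(\cN^{\ox k})-\Hpm(\cN^{\ox 2k})=o(k)$.

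Here we show that nearly the whole violation allowed by
Eq.~(\ref{eqn:trivial}) can be obtained explicitly. Fix
$1\leq p\leq\infty$ and $\epsilon>0$. For all large $n$ we construct
a channel $\cN$ from $\cO(n)$ qubits to $n$ qubits such that
\begin{equation} \label{eqn:main}
\Hpm(\cN)\geq(1-\epsilon)n,\qquad
H_p\big((\cN\ox\cN)(\Phi)\big)\leq n+\cO(1),
\end{equation}
where $\Phi$ is maximally entangled. A circuit for $\cN$ is computed
deterministically in time polynomial in $n$, and thus polylogarithmic
in the dimensions. The channel and all constants depend on $p$ and
$\epsilon$, and the constants are very large. For $p=1$ we also get
$\chi(\cN)\leq\epsilon n$ and $C(\cN)\geq n/2-\cO(1)$.

The common ingredient, built in Section~\ref{sec:pauli}, is a family
of Pauli operators that behaves in norm almost like the generators
of a free group. It immediately gives Pauli channels that violate
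additivity for $p>2$. Section~\ref{sec:all} assembles three such
families into a substitute for the Haar unitary of~\cite{HW08},
which settles all $p>1$. Section~\ref{sec:vn} treats $p=1$, where
one large eigenvalue no longer suffices and a different channel is
needed. Norm inequalities for free groups were brought to the
additivity problem by Collins~\cite{Col18}, and those for their
products by Collins and Youn~\cite{CY22}.

{\bf Notation:} Logarithms are to base 2 and $\|\cdot\|$ is the
operator norm. Identity tensor factors are often omitted. For
$x,z\in\FF_2^k$, the operator $X^xZ^z$ maps $\ket{u}$ to
$(-1)^{z\cdot u}\ket{u+x}$; these real matrices are what we call
Pauli operators. $\Phi$ is the projector onto the normalized vector
$\ket{\Phi}\propto\sum_u\ket{u}\ket{u}$. For a finite family
$C=(C_y)$ of matrices of the same shape, put
\begin{equation} \label{eqn:rc}
\|C\|_\rc=\max\Big\{\Big\|\sum_yC_y^\dg C_y\Big\|,
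                    \Big\|\sum_yC_yC_y^\dg\Big\|\Big\}^{1/2}
=\max\Big\{\Big\|\sum_y\ket{y}\ox C_y\Big\|,
           \Big\|\sum_y\bra{y}\ox C_y\Big\|\Big\}.
\end{equation}
The \emph{size} of a matrix is the larger of its two dimensions. A
family of Pauli operators $U_s$ is \emph{explicit} if the strings
$x,z$ describing $U_s$ are computable from $s$ in deterministic
polynomial time. A sequence of channels is \emph{explicit} if a
deterministic algorithm, in time polynomial in $n$, outputs an exact
circuit for the $n$th channel made of Hadamard, NOT and Toffoli
gates, ancillas in the state $\ket{0}$, and partial traces. If the
$U_s$ are explicit, then $\sum_s\proj{s}\ox U_s$ has such a circuit:
compute $x$ and $z$, apply $X^xZ^z$, and uncompute.

\section{Pauli channels: $\mathbf{p>2}$} \label{sec:pauli}

If $\lambda_s$ are the generators of a free group in its regular
representation, then
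$\|\sum_s\lambda_s\ox C_s\|\leq2\|C\|_\rc$ for all matrices
$C_s$~\cite{HP93}. Large random matrices satisfy a similar bound
when the size of the $C_s$ is limited~\cite{HT99}. We want explicit
unitaries $U_s$, $s\in\{0,1\}^\ell$, on $\cO(\ell)$ qubits for which
it holds with $2^{\delta\ell}$ in place of 2.

The counterexamples themselves show where the difficulty lies. The
operator $2^{-\ell/2}\sum_sU_s\ox\bar U_s$ has norm $2^{\ell/2}$. So
the $2^{2\ell}$ unitaries $U_s\ox\bar U_t$ never achieve
$\delta<1/4$, and an argument that survives such tensor products
cannot succeed. Ours will use registers of very unequal sizes. Each
register carries pseudorandom signs, and a moment estimate shows
that these give the right bound away from a sparse set of basis
states. (Moment estimates are also the starting point
of~\cite{SG26}, where the exceptional subspace is damped out.) Each
register also carries a translation, which moves the sparse set off
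itself. The translations are chosen by hashing earlier bits of $s$,
so they do not lengthen $s$. Taking a seed from the source itself is
an idea from randomness extraction~\cite{GRS06}.

We need three tools. First, identify $\{0,1\}^L$ with the field
$\FF_{2^L}$, and for $u=(u_0,\ldots,u_{2k-1})\in\FF_{2^L}^{2k}$ let
\begin{equation} \label{eqn:signs}
\xi_u(y)=(-1)^{{\rm tr}(u_0+u_1y+\cdots+u_{2k-1}y^{2k-1})},
\qquad Z(y)=\sum_u\xi_u(y)\proj{u},
\end{equation}
where ${\rm tr}$ is the field trace to $\FF_2$. Since
$\xi_{u+v}=\xi_u\xi_v$, the operator $Z(y)$ is a Pauli operator on
$2kL$ qubits. For uniform $u$, any $2k$ of the signs $\xi_u(y)$ are
independent and uniform. The noncommutative Khintchine
inequality~\cite{LP86,Tropp16} states that
$\EE\Tr(\sum_y\varepsilon_yA_y)^{2k}\leq d\,(2k)^k\|\sum_yA_y^2\|^k$
for Hermitian $d\times d$ matrices $A_y$ and independent uniform
signs $\varepsilon_y$. Its left side involves at most $2k$ signs at
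a time. Passing to Hermitian dilations, we get for matrices $C_y$ of
size at most $r$
\begin{equation} \label{eqn:khintchine}
\EE_u\Big\|\sum_y\xi_u(y)C_y\Big\|^{2k}\leq2r(2k)^k\|C\|_\rc^{2k}.
\end{equation}

Second, for all $b$ and $N$ there is a map
$g:\{0,1\}^b\to\FF_2^N$, computable in time polynomial in $b$ and
$N$, with small bias~\cite{AGHP92}:
\begin{equation} \label{eqn:bias}
\big|\EE_z(-1)^{v\cdot g(z)}\big|\leq2N\,2^{-b/2}
\qquad\text{for all }v\neq0.
\end{equation}

The third tool is a condenser with a constant number of seeds, of
the kind constructed in~\cite{BKSSW10,Raz05,Z07}.
Appendix~\ref{app:lists} derives the form that we use.

\begin{lemma} \label{lem:lists}
For every $\eta>0$ there are an integer $m$ and a constant $c>0$
with the following property. For all large $L$ there are maps
$h_1,\ldots,h_m:\{0,1\}^L\to\{0,1\}^b$, computable in polynomial
time and with $cL\leq b\leq L$, such that for any sets
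$\cL_1,\ldots,\cL_m\subset\{0,1\}^b$ of cardinality at most
$2^{3b/4}$, at most $2^{\eta L}$ strings $y$ satisfy
$h_i(y)\in\cL_i$ for $\eta m$ or more values of $i$.
\end{lemma}

Now fix $\delta>0$ and a positive integer $a$. Choose
$\eta\leq\delta/4$ with $1/\eta$ an integer, take $m$ from
Lemma~\ref{lem:lists}, and set $M=m/\eta$ and $\gamma=\eta/M$. Round
$\ell$ up to a multiple $L$ of $M$. Strings shorter than $L$ will be
padded with zeros when necessary. Cut $s\in\{0,1\}^L$ into $M$
\emph{blocks} of $L/M$ bits, and write $s_{\leq j}$ for its first
$j$ blocks. Group the indices $1,\ldots,M$ into $1/\eta$ consecutive
\emph{windows} of length $m$. If $j$ is the $i$th index in the $w$th
window, let
\begin{equation}
z_j(s)=h_i\big(s_{\leq(w-1)m}\big).
\end{equation}
This depends only on blocks in earlier windows, so $z_j(y)$ makes
sense for any string $y$ of at least $j-1$ blocks.

Register $j$ has $n_j$ qubits, where, working down from $j=M$,
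\begin{equation} \label{eqn:sizes}
\log r_j=(a+1)L+n_{j+1}+\cdots+n_M,\qquad
k_j=\Big\lceil\frac{\log r_j+3L}{2\gamma L}\Big\rceil,\qquad
n_j=2k_jL.
\end{equation}
By induction the $k_j$ do not depend on $L$, so
$\sum_jn_j=\cO(\ell)$. Let $Z_j$ be the operator in
Eq.~(\ref{eqn:signs}) with $k=k_j$, and let
$g_j:\{0,1\}^b\to\FF_2^{n_j}$ satisfy Eq.~(\ref{eqn:bias}). For a
string $y$ of $j$ blocks put $W_j(y)=X^{g_j(z_j(y))}Z_j(y)$. Our
family is
\begin{equation} \label{eqn:family}
U_s=W_1(s_{\leq1})\ox W_2(s_{\leq2})\ox\cdots\ox W_M(s_{\leq M}),
\end{equation}
and it is explicit. The next two lemmas concern a single register
$j$. In both, $L$ is assumed large in terms of $\delta$ and $a$.

\begin{lemma} \label{lem:dense}
Let $C=(C_{y,t})$ be matrices of size at most $2^{-L}r_j$, where $y$
runs over strings of $j-1$ blocks and $t$ over single blocks. There
is a set $\Omega\subset\FF_2^{n_j}$ of density at most $2^{-2L}$
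such that, with $\Pi=\sum_{u\notin\Omega}\proj{u}$, the family
$C'_y=\sum_t\Pi W_j(y,t)\Pi\ox C_{y,t}$ satisfies
$\|C'\|_\rc\leq2^{\gamma L}\|C\|_\rc$.
\end{lemma}
\begin{proof}
The translation $x_y=g_j(z_j(y))$ does not depend on $t$. Hence
\[
\hat C_y:=\sum_tW_j(y,t)\ox C_{y,t}
=\sum_u\ketbra{u+x_y}{u}\ox\sum_t\xi_u(y,t)C_{y,t}.
\]
Both $\sum_y\hat C_y^\dg\hat C_y$ and $\sum_y\hat C_y\hat C_y^\dg$
are block diagonal in the basis $\ket{u}$. The norms of their $u$th
blocks are, respectively, the squares of
\[
\Big\|\sum_{y,t}\xi_u(y,t)\,\ket{y}\ox C_{y,t}\Big\|
\qquad\text{and}\qquad
\Big\|\sum_{y,t}\xi_u(y,t)\,\xi_{x_y}(y,t)\bra{y}\ox C_{y,t}\Big\|.
\]
In each sum, the matrices multiplying $\xi_u(y,t)$ have size at most
$r_j$ and form a family of $\rc$-norm at most $\|C\|_\rc$. Let
$\Omega$ be the set of $u$ for which one of the two displayed norms
exceeds $2^{\gamma L}\|C\|_\rc$. By Markov's inequality and
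Eqs.~(\ref{eqn:khintchine}) and (\ref{eqn:sizes}), its density is at
most
\[
4r_j(2k_j)^{k_j}2^{-2k_j\gamma L}\leq4(2k_j)^{k_j}2^{-3L}\leq2^{-2L}.
\]
Since $C'_y=\Pi\hat C_y\Pi$, we have
$\sum_yC_y'^\dg C'_y\leq\Pi(\sum_y\hat C_y^\dg\hat C_y)\Pi$, and
similarly in the other order. This gives the bound.
\end{proof}

Call a matrix a \emph{signed partial permutation} if its entries are
$0,\pm1$ and every row and column has at most one nonzero entry.

\begin{lemma} \label{lem:sparse}
Let $\Omega\subset\FF_2^{n_j}$ have density at most $2^{-2L}$ and
let $\Pi=\sum_{u\notin\Omega}\proj{u}$. There are sets
$\cL^{\rm in}(u),\cL^{\rm out}(u)\subset\{0,1\}^b$ of cardinality at
most $2^{3b/4}$ such that, for every string $y$ of $j$ blocks,
\[
W_j(y)-\Pi W_j(y)\Pi=W^{\rm in}(y)+W^{\rm out}(y).
\]
Here both terms are signed partial permutations,
$W^{\rm in}(y)\ket{u}=0$ unless $z_j(y)\in\cL^{\rm in}(u)$, and
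$\bra{u}W^{\rm out}(y)=0$ unless $z_j(y)\in\cL^{\rm out}(u)$.
\end{lemma}
\begin{proof}
Let $\Omega'$ be the union of $\Omega$ and its translates by all the
$g_j(z)$. It has density at most $2^{1-L}$. Form a bipartite
multigraph on an input copy and an output copy of $\Omega'$, with an
edge labelled $z$ from $u$ to $u+g_j(z)$ whenever both lie in
$\Omega'$. A nonzero entry of $W_j(y)-\Pi W_j(y)\Pi$ has its row or
its column in $\Omega$, so it corresponds to an edge labelled
$z_j(y)$.

The operator $\EE_zX^{g_j(z)}$ fixes the constant vector and, by
Eq.~(\ref{eqn:bias}), has norm at most $2n_j2^{-b/2}$ on its
orthogonal complement. The number of edges between a set $S$ of
input vertices and a set $S'$ of output vertices is therefore at
most
\[
2^b\Big(\frac{|S||S'|}{2^{n_j}}+2n_j2^{-b/2}\sqrt{|S||S'|}\Big)
\leq\big(2+2n_j2^{b/2}\big)\sqrt{|S||S'|}
\leq2^{3b/4}\,\frac{|S|+|S'|}{2}.
\]
So every nonempty induced subgraph has a vertex of degree at most
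$2^{3b/4}$. Delete such vertices one at a time, and let each own the
edges deleted with it. Let $\cL^{\rm in}(u)$ and $\cL^{\rm out}(u)$
be the labels of the edges owned by the two copies of $u$; they are
empty if $u\notin\Omega'$. Assign each matrix entry to $W^{\rm in}$
or $W^{\rm out}$ according to which end owns its edge.
\end{proof}

\begin{theorem} \label{thm:free}
Fix $\delta>0$ and a positive integer $a$. For all large $\ell$, the
explicit Pauli operators $U_s$, $s\in\{0,1\}^\ell$, of
Eq.~(\ref{eqn:family}) act on $\cO(\ell)$ qubits and satisfy
\begin{equation} \label{eqn:free}
\Big\|\sum_sU_s\ox C_s\Big\|\leq2^{\delta\ell}\,\|C\|_\rc
\end{equation}
for all matrices $C_s$ of size at most $2^{a\ell}$.
\end{theorem}
\begin{proof}
Extend $C$ by zeros to all of $\{0,1\}^L$ and assume $\|C\|_\rc=1$.
For each $J\subset\{1,\ldots,M\}$ we define families $C^j$, indexed
by strings of $j$ blocks, working down from $C^M=C$. Given $C^j$,
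take $\Pi$ from Lemma~\ref{lem:dense} and set
\[
\tilde W_j=\begin{cases}\Pi W_j\Pi&\text{if }j\notin J,\\
 W_j-\Pi W_j\Pi&\text{if }j\in J,\end{cases}
\qquad\quad
C^{j-1}_y=\sum_t\tilde W_j(y,t)\ox C^j_{y,t}.
\]
Eq.~(\ref{eqn:sizes}) ensures that $C^j$ has the size required by
the lemma. Both $C^j$ and $\Pi$ depend only on the elements of $J$
greater than $j$, and the two choices for $\tilde W_j$ add up to
$W_j$. It follows that $\sum_sU_s\ox C_s$ is the sum, over all $J$,
of the single matrices $C^0$. We bound each of these.

If $j\notin J$, then $\|C^{j-1}\|_\rc\leq2^{\eta L/M}\|C^j\|_\rc$ by
Lemma~\ref{lem:dense}. If $j\in J$, then
$\|C^{j-1}\|_\rc\leq2^{L/(2M)}\|C^j\|_\rc$ by the Cauchy--Schwarz
inequality, since the $\tilde W_j(y,t)$ are contractions and $t$
takes $2^{L/M}$ values. Call a window \emph{heavy} if it contains at
least $2\eta m$ elements of $J$. Let $j_0$ be the last index of the
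last heavy window, or $0$ if there is none. At most $2\eta M$
elements of $J$ exceed $j_0$, so
\begin{equation} \label{eqn:tail}
\|C^{j_0}\|_\rc\leq2^{\eta L}\cdot2^{\eta L}.
\end{equation}
If $j_0=0$, this already bounds $\|C^0\|$.

Otherwise, write $C^0=\sum_yA_y\ox C^{j_0}_y$, where $y$ has $j_0$
blocks and $A_y=\bigotimes_{j\leq j_0}\tilde W_j(y_{\leq j})$. Apply
Lemma~\ref{lem:sparse} to each $j\in J$ in the last heavy window.
This writes the family $A$ as a sum of at most $2^m$ families $A'$
of signed partial permutations. In each of them, at least $\eta m$
tensor factors are of the same kind, ``in'' or ``out''.

Suppose that the kind is ``in''. Each $A_y'^\dg A'_y$ is a diagonal
projector. A given basis state $\ket{u_1,\ldots,u_{j_0}}$ can lie in
its range only if $z_j(y)\in\cL^{\rm in}(u_j)$ for those $\eta m$
values of $j$. By Lemma~\ref{lem:lists}, this leaves at most
$2^{\eta L}$ possibilities for the part of $y$ preceding the window.
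The window itself has $mL/M=\eta L$ bits. Hence
$\|\sum_yA_y'^\dg A'_y\|\leq2^{2\eta L}$, and by
Eq.~(\ref{eqn:tail}),
\[
\Big\|\sum_yA'_y\ox C^{j_0}_y\Big\|
\leq\Big\|\sum_yC^{j_0}_yC^{j_0\dg}_y\Big\|^{1/2}
    \Big\|\sum_yA_y'^\dg A'_y\Big\|^{1/2}
\leq2^{3\eta L}.
\]
If the kind is ``out'', the same argument applies to the adjoint.
Altogether, $\|\sum_sU_s\ox C_s\|\leq2^{M+m}2^{3\eta L}$, which is
at most $2^{\delta\ell}$ for large $\ell$.
\end{proof}

Consider the Pauli channel
$\cN(\rho)=2^{-\ell}\sum_sU_s\rho U_s^\dg$. With scalar
coefficients, Eq.~(\ref{eqn:free}) says that
$\sum_s|\bra{\psi}U_s\ket{\varphi}|^2\leq2^{2\delta\ell}$ for all
unit vectors. So $\Hpm(\cN)\geq(1-2\delta)\ell$ for every $p$. On
the other hand, $U_s\ox U_s$ fixes $\ket{\Phi}$. As
in~\cite[Section II]{HW08}, the state $(\cN\ox\cN)(\Phi)$ then has
an eigenvalue of at least $2^{-\ell}$, so its entropy of order $p>1$
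is at most $p\ell/(p-1)$. For any $p>2$ and small enough $\delta$,
this violates additivity by an amount proportional to the number of
qubits.

\section{A substitute for the Haar unitary: all $\mathbf{p>1}$}
\label{sec:all}

To reach smaller $p$ we use several families at once. If their
registers are sufficiently different in size, each family can be
replaced by kets or by bras when estimating norms.

\begin{lemma} \label{lem:replace}
Fix $\delta>0$ and positive integers $a,\mu$. For all large $\ell$
there are registers $B_1,\ldots,B_\mu$, with $\cO(\ell)$ qubits in
total, and explicit Pauli operators $U^t_\alpha$ on $B_t$, for
$\alpha\in\{0,1\}^\ell$, with the following property. Let
$I\subset\{1,\ldots,\mu\}$ and
\[
O=\sum_{(\alpha_t)_{t\in I}}C_{(\alpha_t)}\ox
\bigotimes_{t\in I}U^t_{\alpha_t},
\]
where the coefficients have size at most $2^{a\ell}$. Then
$\|O\|\leq2^{\delta\ell}\max\|O'\|$. The maximum is over the
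$2^{|I|}$ operators $O'$ obtained by choosing, for each $t$, to
replace $U^t_\alpha$ throughout by $\ket{\alpha}$ or throughout by
$\bra{\alpha}$. The same holds if some of the families occur in $O$
as $U^{t\dg}_\alpha$.
\end{lemma}
\begin{proof}
Choose $B_\mu,\ldots,B_1$ in this order from
Theorem~\ref{thm:free}, with $\delta/\mu$ in place of $\delta$. Each
time, allow coefficients large enough for $(a+\mu)\ell$ qubits
together with the registers already chosen. Now apply
Eqs.~(\ref{eqn:free}) and (\ref{eqn:rc}) to the registers $B_t$,
$t\in I$, in increasing order of $t$. Taking adjoints in
Eq.~(\ref{eqn:free}) shows that it also holds for the $U_s^\dg$.
\end{proof}

Let $A$ consist of $n$ qubits, let $d=2^n$, and let $F$ be the
Hadamard transform on $A$. Take $B=B_1B_2B_3$ from
Lemma~\ref{lem:replace} with $\ell=n$ and $a=1$, and define the real
unitaries
\begin{equation} \label{eqn:G}
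R_t=\sum_\alpha\proj{\alpha}^A\ox U^t_\alpha,\qquad
G=R_3FR_2FR_1.
\end{equation}

\begin{lemma} \label{lem:angle}
For all nonzero projectors $P$ and $Q$ on $A$,
\[
\|QGP\|^2\leq2^{2\delta n}\,\frac{\max\{\rank P,\rank Q\}}{d}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:replace} replaces each $R_t$ by one of the
contractions
\[
K_t=\sum_\alpha\proj{\alpha}^A\ox\ket{\alpha}_t
\qquad\text{or}\qquad
E_t=\sum_\alpha\proj{\alpha}^A\ox\bra{\alpha}_t,
\]
where different $t$ use different tensor factors. We call these ket
steps and bra steps. The operator $E_{t+1}FK_t$ maps
$\ket{\alpha}^A\ket{\beta}_{t+1}$ to
$\pm d^{-1/2}\ket{\beta}^A\ket{\alpha}_t$, so
\begin{equation} \label{eqn:turn}
\|E_{t+1}FK_t\|=d^{-1/2}.
\end{equation}
This deals with every pattern in which a ket step is directly
followed by a bra step. In the remaining patterns, either the last
two steps are kets or the first two are bras.

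Let $\Delta$ be dephasing in the basis $\ket{\alpha}$. For $Y$
acting on $A$ we have $K_t^\dg YK_t=E_tYE_t^\dg=\Delta(Y)$ and
$\Delta(F\Delta(Y)F)=(\Tr Y)I/d$. Therefore
$\|QK_3FK_2\|^2=(\rank Q)/d$ and $\|E_2FE_1P\|^2=(\rank P)/d$.
\end{proof}

Fix $1<p\leq\infty$. Let $P$ project onto the basis states of $A$
whose first $n-\lceil n/p\rceil$ bits are zero, so that
$d^{1/p}\leq\rank P\leq2d^{1/p}$. Let $S\subset AB$ be the range of
$P\ox I$, and define a channel from $S$ to $A$ by
\begin{equation} \label{eqn:channel.p}
\cN(\rho)=\Tr_B\,G\rho G^\dg.
\end{equation}
This is the form of channel used in~\cite{HW08}, with $G$ in place
of a random unitary.

\begin{theorem} \label{thm:p}
Fix $1<p\leq\infty$ and $\epsilon>0$. For $\delta$ small enough and
all large $n$, Eq.~(\ref{eqn:channel.p}) defines an explicit channel
from $\cO(n)$ qubits to $n$ qubits with
\[
\Hpm(\cN)\geq(1-\epsilon)n
\qquad\text{and}\qquad
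H_p\big((\cN\ox\cN)(\Phi)\big)\leq n.
\]
\end{theorem}
\begin{proof}
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of an
output, and let $Q$ project onto its first $i$ eigenvectors.
Lemma~\ref{lem:angle} gives
\[
i\lambda_i\leq\Tr Q\cN(\rho)\leq\|QGP\|^2
\leq2^{2\delta n}\,\frac{i+2d^{1/p}}{d}.
\]
Divide by $i$ and take the $p$-norm over $1\leq i\leq d$. The
sequence $1/i$ has finite $p$-norm, so
\begin{equation} \label{eqn:pnorm}
\|\cN(\rho)\|_p\leq c_p\,2^{2\delta n}d^{1/p-1}
\end{equation}
for a constant $c_p$. Since
$H_p(\sigma)=-(1-1/p)^{-1}\log\|\sigma\|_p$, the first claim follows
once $2\delta<\epsilon(1-1/p)$.

By~\cite[Lemma III.3]{HW08}, a channel given by an isometry
$S\to AB$, in tensor product with its complex conjugate, maps $\Phi$
to a state with an eigenvalue of at least $\dim S/\dim(AB)$. Our
channel is its own conjugate, and this ratio is at least
$d^{1/p-1}$. That proves the second claim.
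\end{proof}

Both Eq.~(\ref{eqn:pnorm}) and the bound from the large eigenvalue
remain valid for the $p'$-norm when $p'\geq p$. The same channel
therefore has
$H_{p'}^{\min}(\cN)\geq(1-\epsilon)H_{p'}^{\min}(\cN\ox\cN)$ for all
$p'\geq p$, with both sides of order $n$.

\section{Commuting walks: $\mathbf{p=1}$} \label{sec:vn}

The large eigenvalue used above is exponentially small in $n$, so it
has almost no effect on the von Neumann entropy. We now need most of
the two-copy output to lie in a small subspace. Our channel will
apply a random subset of $m$ commuting unitaries, each of which
subjects the output to about $2n/m$ bits of Pauli noise. When two
copies act on $\Phi$, the unitaries chosen by both cancel. About
$m/2$ survive, which makes $n$ bits of noise. The work lies in
showing that no input to a single copy can do much better.

Fix $0<\tau<1/10$ and let $T=\lceil2/\tau\rceil$. Choose $m\geq2$,
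unrelated to the $m$ of Section~\ref{sec:pauli}, so large that there
is a real polynomial $f$ with
\begin{equation} \label{eqn:cheb}
\deg f\leq\tau m,\qquad f(0)=1,\qquad
|f(x)|\leq\tau\ \text{ for }1\leq x\leq m.
\end{equation}
This is the usual approximation of the AND function~\cite{NS94}.
Take the Chebyshev polynomial of degree $k=\lfloor\tau m\rfloor$ in
the variable $(m+1-2x)/(m-1)$ and divide by its value at $x=0$. That
value is at least $\frac12\big((\sqrt m+1)/(\sqrt m-1)\big)^k$,
which tends to infinity with $m$.

Let $\ell=\lfloor2n/(mT)\rfloor$. The input of the channel consists
of two $n$-qubit registers $A$ and $A'$, of $m$ \emph{coins} of
$\ell$ qubits each, and of $mT$ registers from
Lemma~\ref{lem:replace}, whose operators we write as
$U^{i,t}_\alpha$. In that lemma take $\delta=\tau/8$, and take the
constant $a$ large enough to cover $A$, $A'$ and the coins.

For $e\in\FF_2^{2n}$, let $\sigma_e$ be the corresponding Pauli
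operator and put $D_e=\sigma_e^A\ox\sigma_e^{A'}$. The signs in the
Pauli relations cancel, so $D_eD_{e'}=D_{e+e'}$ and $D_e^\dg=D_e$.
Let $g:\{0,1\}^\ell\to\FF_2^{2n}$ have bias at most
$\beta=4n2^{-\ell/2}$, as in Eq.~(\ref{eqn:bias}). With $F_i$ the
Hadamard transform on coin $i$, define
\begin{equation}
R_{i,t}=\sum_\alpha\proj{\alpha}_i\ox D_{g(\alpha)}\ox U^{i,t}_\alpha,
\qquad
G_i=R_{i,T}F_iR_{i,T-1}\cdots F_iR_{i,1}.
\end{equation}
The $G_i$ are real unitaries. They commute, because they share only
$AA'$, where they act through the $D_e$. For $w\in\{0,\pm1\}^m$
write $G^w=\prod_iG_i^{w_i}$, and let $|w|$ be the number of nonzero
entries. The channel is
\begin{equation} \label{eqn:channel.1}
\cN(\rho)=2^{-m}\sum_{x\in\{0,1\}^m}\Tr_{A^c}\,G^x\rho\,G^{-x},
\end{equation}
where $A^c$ denotes all registers other than $A$.

\begin{lemma} \label{lem:far}
Let $Q$ be a projector on $A$ of rank at most $2^{(1-3\tau)n}$, and
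let $|w|\geq(1-\tau)m$. Then $\|QG^wQ\|\leq2^{-c_\tau n}$ for large
$n$, where $c_\tau>0$ does not depend on $Q$, $w$ or $n$.
\end{lemma}
\begin{proof}
The inverse of $G_i$ has the same form as $G_i$, with the order
reversed and the $U^{i,t}_\alpha$ replaced by their adjoints. So
Lemma~\ref{lem:replace} applies. At the cost of a factor
$2^{\tau\ell/8}$, it turns each of the $|w|T$ steps of $G^w$ into a
ket step or a bra step, now accompanied by the controlled unitary
$D_{g(\alpha)}$. If a ket step is directly followed by a bra step in
one of the walks, the norm is at most $2^{-\ell/2}$, exactly as in
Eq.~(\ref{eqn:turn}).

Otherwise, each walk takes all of its bra steps before its ket
steps. Steps of different walks commute, so the operator to be
bounded is $Q\cK F'\cE Q$. Here $\cK$ collects the ket steps with
the Hadamard transforms between them, $\cE$ does the same for the
bra steps, and $F'$ is a unitary on the coins. Both $\cK$ and $\cE$
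are contractions, and $\cE^\dg$ has the same form as $\cK$. Taking
the adjoint if necessary, we may assume that at least half of the
steps are kets. It then suffices to bound $\|Q\cK\|$.

A run of $j\geq1$ ket steps acts on its coin and on $AA'$ as
\[
\ket{\alpha_1}\ket{\varphi}\longmapsto
2^{-(j-1)\ell/2}\sum_{\alpha_2,\ldots,\alpha_j}\pm\,
\ket{\alpha_j}\ox D_{g(\alpha_1)+\cdots+g(\alpha_j)}\ket{\varphi}
\ox\ket{\alpha_1,\ldots,\alpha_j}.
\]
The last factor records the whole path. Consequently $\cK^\dg Q\cK$
is block diagonal in the initial values of the coins, and each block
is a Pauli conjugate of $\cP^k(Q)$, where
\[
\cP(Y)=\EE_\alpha\,\sigma_{g(\alpha)}Y\sigma_{g(\alpha)}^\dg,
\qquad
k\geq\frac{|w|T}{2}-m\geq(1-2\tau)\frac{mT}{2}.
\]
As in~\cite{AS04}, the map $\cP$ is diagonal in the Pauli basis and
shrinks the Hilbert--Schmidt norm of a traceless operator by a
factor $\beta$. Using $mT\ell\geq2n-mT$, we find
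\[
\|Q\cK\|^2\leq\frac{\rank Q}{2^n}+\beta^k\sqrt{\rank Q}
\leq2^{-3\tau n}+n^{\cO(1)}2^{-(1-2\tau)n/2}\,2^{(1-3\tau)n/2}
\leq n^{\cO(1)}2^{-\tau n/2}.
\]
Thus $\|QG^wQ\|\leq2^{\tau\ell/8}
\max\{2^{-\ell/2},n^{\cO(1)}2^{-\tau n/4}\}$. This is exponentially
small in $n$, because $\ell\leq n$ and $\ell$ grows linearly with
$n$.
\end{proof}

Lemma~\ref{lem:far} only compares nearly opposite choices of $x$ in
Eq.~(\ref{eqn:channel.1}), and such pairs are rare. The polynomial
$f$ shows that they are nevertheless enough.

\begin{lemma} \label{lem:spread}
For all large $n$, every input $\rho$ and every projector $Q$ on $A$
of rank at most $2^{(1-3\tau)n}$ satisfy $\Tr Q\cN(\rho)\leq2\tau$.
\end{lemma}
\begin{proof}
The isometry $V=2^{-m/2}\sum_x\ket{x}\ox G^x$ dilates $\cN$, so
$\Tr Q\cN(\rho)\leq\|V^\dg QV\|=\|QVV^\dg Q\|$. Since the $G_i$
commute,
\[
VV^\dg=\prod_{i=1}^m\frac{I+Y_i}{2},\qquad
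Y_i=\ketbra{1}{0}_i\ox G_i+\ketbra{0}{1}_i\ox G_i^{-1},
\]
where the first factors act on the $i$th bit of $x$. The $Y_i$ are
commuting Hermitian operators with $Y_i^2=I$. The operator
$\Lambda=\sum_i(I-Y_i)/2$ has its spectrum in $\{0,\ldots,m\}$, and
$VV^\dg$ is the projector onto its kernel. By Eq.~(\ref{eqn:cheb}),
\[
\big\|VV^\dg-Y_1Y_2\cdots Y_m\,f(\Lambda)\big\|\leq\tau.
\]
Expand $Y_1\cdots Y_mf(\Lambda)$ in the products
$Y_J=\prod_{i\in J}Y_i$. The coefficients do not depend on $n$.
Because $\deg f\leq\tau m$, only sets with $|J|\geq(1-\tau)m$ occur.
Each $Y_J$ permutes the states $\ket{x}$ while applying operators
$G^w$ with $|w|=|J|$. So $\|QY_JQ\|\leq2^{-c_\tau n}$ by
Lemma~\ref{lem:far}, and
$\|QVV^\dg Q\|\leq\tau+\cO(2^{-c_\tau n})$.
\end{proof}

\begin{lemma} \label{lem:two}
$H\big((\cN\ox\cN)(\Phi)\big)\leq n+\log(m+1)$.
\end{lemma}
\begin{proof}
The $G_i$ are real and commute, so
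$(G^x\ox G^{x'})\ket{\Phi}=(G^{x-x'}\ox I)\ket{\Phi}$. Let $j$ be
the Hamming distance between $x$ and $x'$. Then
$G^{x-x'}=\sum_e\sigma_e^A\ox O_e$ for some operators $O_e$ on
$A^c$, where $e$ runs over the sums of $jT$ values of $g$.
Conditioned on $j$, the output is therefore supported on the span of
at most $2^{jT\ell}$ vectors $(\sigma_e\ox I)\ket{\Phi}$ of the two
copies of $A$. The distance $j$ takes $m+1$ values and has mean
$m/2$. So the entropy is at most
$\log(m+1)+mT\ell/2\leq\log(m+1)+n$.
\end{proof}

\begin{theorem} \label{thm:one}
Fix $\epsilon>0$. For $\tau$ small enough and all large $n$,
Eq.~(\ref{eqn:channel.1}) defines an explicit channel from $\cO(n)$
qubits to $n$ qubits with
\[
\Hm(\cN)\geq(1-\epsilon)n
\qquad\text{and}\qquad
H\big((\cN\ox\cN)(\Phi)\big)\leq n+\cO(1).
\]
Moreover, $\chi(\cN)\leq\epsilon n$, whereas
$C(\cN)\geq\frac12\chi(\cN\ox\cN)\geq n/2-\cO(1)$.
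\end{theorem}
\begin{proof}
Let $r=\lfloor2^{(1-3\tau)n}\rfloor$. By Lemma~\ref{lem:spread}, the
eigenvalues of an output beyond the $r$ largest have total weight at
least $1-2\tau$, and each is at most $1/r$. Hence
$\Hm(\cN)\geq(1-2\tau)\log r\geq(1-5\tau)n-1$, and we take
$5\tau<\epsilon$. It follows that
$\chi(\cN)\leq n-\Hm(\cN)\leq\epsilon n$. The two-copy entropy bound
is Lemma~\ref{lem:two}.

For the last claim, use the codewords $(D_e\ox I)\ket{\Phi}$ with
$e$ uniform in $\FF_2^{2n}$. Since $D_e$ commutes with every $G^x$,
their outputs are the conjugates of $(\cN\ox\cN)(\Phi)$ by
$\sigma_e\ox I$. The average of these outputs is maximally mixed,
because $\cN$ maps the maximally mixed state to the maximally mixed
state. So $\chi(\cN\ox\cN)\geq2n-n-\log(m+1)$.
\end{proof}

\section{Discussion} \label{sec:discussion}

Theorems~\ref{thm:p} and~\ref{thm:one} together establish
Eq.~(\ref{eqn:main}) for each $1\leq p\leq\infty$. Violations close
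to the largest possible thus occur for channels that can be both
found and run in polynomial time. At $p=1$, codewords made of Bell
pairs achieve a rate of nearly half a bit per output qubit, while
product codewords achieve at most $\epsilon$ bits per output qubit.

In two respects the examples are weaker than the random ones
of~\cite{HW08}. The single-copy entropy may fall short of its
maximum by $\epsilon n$, rather than by a constant. Also, the input
and the environment have a large constant multiple of $n$ qubits.
Both losses come from Theorem~\ref{thm:free}: the register sizes in
Eq.~(\ref{eqn:sizes}) grow geometrically, so only a constant number
of registers fit into $\cO(\ell)$ qubits. For the same reason, the
Pauli channels of Section~\ref{sec:pauli} have far fewer Kraus
operators than their dimension $d$, and are not randomizing. We have
not constructed operator-norm randomizing maps with $d^{1+o(1)}$
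unitaries, which was another part of the question in~\cite{HW08}.

Our upper bounds on the two-copy entropy give no violation for
$p<1$. We also use different channels for $p=1$ and for $p>1$. It
would be interesting to know whether one explicit sequence of
channels can have a nearly maximal violation, of order $n$, at all
$p\geq1$ simultaneously.

\appendix

\section{Proof of Lemma \ref{lem:lists}} \label{app:lists}

We follow Zuckerman's condenser based on point-line
incidences~\cite{Z07}, modified so that all but one of its outputs
are good. We use the incidence theorem of Bourgain, Katz and
Tao~\cite{BKT04} in the form stated in~\cite{Z07}. There is an
absolute constant $0<\theta<1$ such that, if $q=2^\pi$ with $\pi$
prime and $N\leq q^{1.9}$, then at most $N$ points and at most $N$
lines in $\FF_q^2$ have $\cO(N^{3\theta/2})$ incidences.

Choose an integer $\nu\geq1$ with $\theta^\nu\leq\eta$, and then an
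integer $\mu>\nu/\eta$. Put $L_0=L$ and $L_{i+1}=2\pi_i$, where
$\pi_i$ is the least prime not below $L_i/3$. Then
$L_{i+1}=(2/3+o(1))L_i$. With $q=2^{\pi_i}$, regard a string of
$L_i$ bits as an element of $\FF_q^3$. For $\mu$ distinct elements
$\lambda\in\FF_q$, define maps to strings of $L_{i+1}$ bits by
\[
\phi_\lambda(x_1,x_2,x_3)=(x_2+\lambda x_1,\ x_3+\lambda x_1x_2).
\]
For $\lambda\neq\lambda'$, the values $(y,w)=\phi_\lambda(x)$ and
$(y',w')=\phi_{\lambda'}(x)$ determine $x$. Indeed,
$x_1=(y+y')/(\lambda+\lambda')$ and
$x_2=(\lambda'y+\lambda y')/(\lambda+\lambda')$. Substituting these
into $w+w'=(\lambda+\lambda')x_1x_2$ gives, in characteristic 2,
\[
w+\frac{\lambda'y^2}{\lambda+\lambda'}
=y'\,y+\Big(w'+\frac{\lambda y'^2}{\lambda+\lambda'}\Big).
\]
So $(y,w)$ specifies a point and $(y',w')$ a line through it, and
distinct $x$ give distinct incidences. Suppose that two lists each
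have at most $2^{(\kappa+o(1))L_{i+1}}$ elements, where
$0<\kappa\leq3/4$. By the incidence theorem, at most
$2^{(\theta\kappa+o(1))L_i}$ strings $x$ have $\phi_\lambda(x)$ in
the first list and $\phi_{\lambda'}(x)$ in the second.

Now apply these maps repeatedly along a $\mu$-ary tree of depth
$\nu$. A string of $L$ bits at the root determines a string of $L_i$
bits at each node of depth $i$. Let $h_1,\ldots,h_m$, with
$m=\mu^\nu$, give the strings at the leaves, and let $b=L_\nu$.
These maps are computable in polynomial time, and $cL\leq b\leq L$
for a constant $c>0$ and large $L$.

Given lists at the leaves, define the list at an internal node to be
the set of strings for which at least two children lie in their own
lists. Summing the estimate above over pairs of children, and
inducting from the leaves, the list at the root has at most
$2^{(3\theta^\nu/4+o(1))L}\leq2^{\eta L}$ elements.

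Finally, take a string outside the root's list and follow a
uniformly random path down the tree. From a node whose string is not
listed, the path moves to a listed string with probability at most
$1/\mu$. It therefore ends in a listed string with probability at
most $\nu/\mu<\eta$. So fewer than $\eta m$ of the leaves lie in
their lists, as required.

\end{document}
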